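\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Two-Sided Bounds on the Herding Time in Opinion Dynamics with Random Actions and a Stubborn Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random actions model, each agent takes a Bernoulli distributed action and moves its opinion towards the actions of those it trusts. On a fixed finite network where a stubborn agent influences everybody, directly or indirectly, all opinions are known to converge almost surely to the stubborn one. We study how long this takes. For every such network, all initial opinions and every time \(n\), we bound the probability that somebody acts against the stubborn agent at time \(n\) or later, from both sides, in terms of a deterministic DeGroot recursion with saturation. The bounds differ by at most a constant times a parameter \(\Gamma\) that measures how concentrated indirect trust is. This parameter is bounded on complete graphs and on regular expanders of any size, and the linear dependence on it cannot be improved. For initial opinions bounded away from the stubborn one, the recursion gives the herding time with an error that has no explicit dependence on the number of agents. For a given network we also find the exact asymptotic form of the tail of the herding time.
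\end{abstract}

\section{Introduction}
Much of the theory of opinion formation in networks starts from the model of DeGroot \cite{degroot}; see \cite{proskurnikov} for a survey. There the opinion vector evolves by repeated averaging,
\begin{equation}\label{eq:degroot}
\matr{x}[n+1]=\matr{T}\matr{x}[n],
\end{equation}
with a stochastic trust matrix \(\matr{T}\), so the speed of convergence is a question of linear algebra.

An agent that never revises its opinion is called stubborn. Mobilia \cite{mobilia} examined the effect of a single zealot in the voter model, and Yildiz et al.\ \cite{yildiz} treated stubborn voters on general graphs. For deterministic averaging with stubborn agents, convergence times were bounded by Ghaderi and Srikant \cite{ghaderi}.

In the Random Actions (RA) model of Leshem and Scaglione \cite{scaglione}, opinions are private. Agent \(k\) reveals only an action \(A_k[n]\sim\mathrm{Bernoulli}(X_k[n])\), and
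\begin{equation}\label{eq:RA}
\matr{X}[n+1]=(1-\alpha)\matr{X}[n]+\alpha\matr{T}\matr{A}[n].
\end{equation}
Abrahamsson, Danev and Larsson \cite[Proposition 2]{adl19} added a stubborn agent. They proved that all opinions converge in probability to the stubborn one if the other agents are strongly connected and one of them trusts it. They later obtained convergence almost surely and in every moment, also on reducible networks \cite[Corollaries 1 and 2]{adl24}. Almost sure limits for a related class of reinforced processes are described in \cite{aletti}. The convergence statements in \cite{adl19,adl24} come without a rate.

An upper bound on the rate is easy to get, because the mean of \eqref{eq:RA} follows a DeGroot recursion. The mean does not determine when the agents herd, however. In Section \ref{sec:results} we give two networks of \(K\) agents with identical mean opinions at all times, whose herding times have orders \(K\) and at least \(K\log K\).

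\section{Contributions}
Let \(\tau\) be the time from which every agent always takes the stubborn agent's action. Our main result, Proposition \ref{prop:main}, is that
\[
1-e^{-F[n]}\le\Prob(\tau>n)\le 24\,\Gamma F[n].
\]
Here \(F[n]\) comes from \(n\) steps of an explicit deterministic recursion, and \(\Gamma\) is defined in \eqref{eq:HG}. The network is finite and fixed, and we assume only that every agent has a trust path to the stubborn one. The bounds hold for all step sizes, initial opinions and times, and they imply the stubborn agent results of \cite{adl19,adl24} for such networks.

For initial opinions bounded away from the stubborn one, Corollary \ref{cor:time} locates \(\tau\) near an explicit time \(n_0\). This determines \(\E\tau\) up to a constant factor when \(\Gamma\) is bounded. In general a factor of order \(\log(2\Gamma)\) remains, and we show that the recursion cannot remove it. Finally, Proposition \ref{prop:exact} gives exact asymptotics on a given network. Under a nondegeneracy condition, the decay of the \(p\)th moment of the opinions changes character at a critical \(p_*<1\).

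Several of our tools have well-known origins. Tracing actions back in time is the duality for the voter model \cite{holley}, here with random delays as in seed bank models \cite{kaj}. Lyons \cite{lyons} estimated percolation probabilities on trees from both sides by a conductance, which obeys a recursion with the same nonlinearity as ours. Conditioning on one line of descent is the spine method \cite{lpp}. Green function factors similar to \(\Gamma\) appear for coalescing walks on \(\mathbb{Z}^d\) \cite{bramson} and for their mean density under symmetric rates \cite{hermon}. Our lower bound is a standard comparison with a branching process. The main new step is the upper bound, which holds on arbitrary directed networks although different lines of descent compete for the same agents.

\section{Models and Definitions}\label{sec:model}
There are \(K\ge2\) agents, and \(t_{ij}\) is the trust that \(i\) puts in \(j\). Agent \(1\) is stubborn with opinion \(0\), and the others are called ordinary. A \emph{trust path} is a sequence of agents each of which has positive trust in the next. We assume throughout that every ordinary agent has a trust path to agent \(1\). Without this assumption, herding to \(0\) fails when all ordinary agents start at \(1\). Inequalities and scalar functions apply to vectors entrywise.

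\subsection{The DeGroot Model with a Stubborn Agent}
The trust matrix in \eqref{eq:degroot} has the block form
\[
\matr{T}=\begin{bmatrix}1&\zero\\ \matr{r}&\matr{Q}\end{bmatrix},
\]
where \(\matr{Q}\) may be reducible. With \(i,j\) ranging over the ordinary agents, we define
\begin{equation}\label{eq:HG}
\begin{aligned}
H&=\max_i\sum_{t\ge0}\sum_j[\matr{Q}^t]_{ij},\\
\Gamma&=\max_i\sum_{t\ge0}\max_j[\matr{Q}^t]_{ij}.
\end{aligned}
\end{equation}
Thus \(H\) is the largest expected time for the Markov chain with transition matrix \(\matr{T}\) to reach the stubborn agent. The parameter \(\Gamma\) is small when indirect trust is either quickly absorbed by the stubborn agent or quickly spread over many agents. Clearly \(1\le\Gamma\le H\).

\subsection{The RA Model with a Stubborn Agent}
Fix \(\alpha\in(0,1)\) and put \(\beta=1-\alpha\). By \eqref{eq:RA}, the opinions \(\matr{Y}[n]\) and actions \(\matr{B}[n]\) of the ordinary agents satisfy
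\begin{equation}\label{eq:Y}
\matr{Y}[n+1]=\beta\matr{Y}[n]+\alpha\matr{Q}\matr{B}[n].
\end{equation}
Given the past, the \(B_k[n]\) are independent Bernoulli variables with means \(Y_k[n]\). The initial vector \(\matr{Y}[0]=\matr{y}\in[0,1]^{K-1}\) is deterministic. With \(\matr{M}=\beta\matr{I}+\alpha\matr{Q}\), we have
\begin{equation}\label{eq:mean}
\E\matr{B}[n]=\E\matr{Y}[n]=\matr{M}^n\matr{y}.
\end{equation}
The \emph{herding time} is
\[
\tau=\inf\{n\ge0:\matr{B}[s]=\zero\text{ for all }s\ge n\}.
\]
For \(n\ge\tau\) we have \(\matr{Y}[n]=\beta^{n-\tau}\matr{Y}[\tau]\), and therefore
\begin{equation}\label{eq:opinions}
\Prob\Big(\sup_{m\ge n+s}\max_kY_k[m]>\beta^s\Big)\le\Prob(\tau>n).
\end{equation}

\subsection{A DeGroot Recursion with Saturation}
Let \(\varphi(a)=a/(1+a)\), \(\matr{z}[0]=\one\), and
\begin{equation}\label{eq:z}
\matr{z}[n+1]=\beta\matr{z}[n]+\alpha\,\varphi\big(\matr{Q}^T\matr{z}[n]\big).
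\end{equation}
Without \(\varphi\), this would be the transpose of the recursion for the mean. We set
\[
F[n]=\frac{\matr{z}[n]^T\matr{y}}{\alpha},\qquad
\bar F[n]=\frac{\matr{z}[n]^T\one}{\alpha},
\]
and \(n_0=\min\{n:\bar F[n]\le1\}\).

\subsection{The RA Model as a Copying Process}\label{sec:copy}
A \emph{point} is a pair \(u=(i,s)\) of an ordinary agent and a time \(s\ge0\). We write \(Y_u=Y_i[s]\) and \(B_u=B_i[s]\). Iterating \eqref{eq:Y} gives
\begin{equation}\label{eq:unroll}
Y_u=\sigma_u+\sum_vp_{uv}B_v,\qquad \sigma_u=\beta^sy_i,
\end{equation}
where, for \(v=(j,s')\), we put \(p_{uv}=\alpha\beta^{s-s'-1}t_{ij}\) if \(s'<s\) and \(p_{uv}=0\) otherwise. Let \(P=(p_{uv})\). For a bounded function \(g\) on the points, write \((gP)_v=\sum_ug_up_{uv}\).

Let each point \(u=(i,s)\) independently do one of three things. With probability \(p_{uv}\) it copies the action at \(v\). With probability \(\beta^s\) it becomes a \emph{root}, and then takes action \(1\) with probability \(y_i\). With the remaining probability it takes action \(0\). By \eqref{eq:unroll} and induction on time, the resulting actions have the law of the RA model.

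A \emph{path} \(\pi=(v_0,\dots,v_m)\), \(m\ge0\), is a sequence of points with strictly increasing times. It is \emph{open} if \(v_0\) is a root with action \(1\) and each \(v_r\), \(r\ge1\), copies \(v_{r-1}\). Thus
\begin{equation}\label{eq:open}
\Prob(\pi\text{ open})=\sigma_{v_0}\prod_{r=1}^mp_{v_rv_{r-1}},
\end{equation}
and \(B_u=1\) exactly when an open path ends at \(u\).

We number the points \(1,2,\dots\) in order of time, breaking ties by agent, and identify a point with its number. Given the actions at \(1,\dots,v-1\), the action \(B_v\) has mean \(Y_v\). If we also condition on \(\pi\) being open, this remains true for \(v\notin\pi\), while \(B_v=1\) for \(v\in\pi\).

\section{Results}\label{sec:results}
We begin with the deterministic recursion. Put \(b=\lfloor2H/\alpha\rfloor\).

\begin{proposition}\label{prop:det}
For every \(n\ge0\) we have \(\bar F[n+b]\le\bar F[n]/2\). Moreover,
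\[
\frac{\ln((K-1)/\alpha)}{\ln(1/\beta)}\le n_0\le b\Big\lceil\log_2\frac{K-1}{\alpha}\Big\rceil .
\]
\end{proposition}

The proof uses the first part of the next lemma, which collects standard estimates. The second part covers complete graphs and regular expanders. All lemmas are proved in the appendix.

\begin{lemma}\label{lem:linear}
(i) The spectral radius of \(\matr{Q}\) is less than \(1\), so \(H<\infty\), and \(\matr{M}^b\one\le\one/2\).

(ii) Suppose that \(\matr{T}\) agrees, outside its first row, with a symmetric stochastic matrix that has \(K-1\) eigenvalues of modulus at most \(\kappa<1\). Then \(\Gamma\le10/(1-\kappa)\).
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Since \(0\le\varphi(a)\le a\), we have \(\beta\matr{z}[n]\le\matr{z}[n+1]\le\matr{M}^T\matr{z}[n]\). Hence \(\bar F[n]\ge\beta^n\bar F[0]\), and
\[
\bar F[n+b]\le\matr{z}[n]^T\matr{M}^b\one/\alpha\le\bar F[n]/2.
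\]
Both bounds on \(n_0\) follow from \(\bar F[0]=(K-1)/\alpha\).
\end{proof}

Our main result links the recursion to the RA model.

\begin{proposition}\label{prop:main}
Suppose that every ordinary agent has a trust path to the stubborn agent. For all \(\alpha\in(0,1)\), \(\matr{y}\in[0,1]^{K-1}\) and \(n\ge0\),
\begin{equation}\label{eq:main}
1-e^{-F[n]}\le\Prob(\tau>n)\le24\,\Gamma F[n].
\end{equation}
\end{proposition}

By Proposition \ref{prop:det}, \(F[n]\to0\) geometrically, so \eqref{eq:opinions} gives convergence of the opinions almost surely and in every moment.

For the upper bound we follow a weighted sum of the opinions and stop when it reaches a small level \(\varepsilon\). The saturation gives this sum an upward drift, and the task is to bound the drift accumulated before stopping. We split the drift over open paths. A path that collects much drift also seeds many side branches, and these make it unlikely that the process is still running when the path ends.

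Fix \(n\) and let \(\varepsilon=1/(6\Gamma)\). We define weights \(\ell\) on the points backwards in time. Set \(\ell_v=\varepsilon\) at all times \(\ge n\), and at earlier times set
\begin{equation}\label{eq:ell}
\ell_v=\min\{\varepsilon,\varphi(a_v)\},\qquad a_v=(\ell P)_v .
\end{equation}
Call \(v\) \emph{heavy} if \(\ell_v=\varepsilon\) and \emph{light} otherwise. There are finitely many light points, and each satisfies
\begin{equation}\label{eq:light}
a_v<2\varepsilon,\quad a_v-\ell_v=a_v\ell_v,\quad 1-\ell_v=\frac1{1+a_v}.
\end{equation}
For weights \(0\le g\le\ell\) and \(m\ge0\), let
\[
R^g_m=\sum_{u>m}g_u\Big(\sigma_u+\sum_{v\le m}p_{uv}B_v\Big).
\]
Then \(0\le R^g_m\le R^\ell_m\), and \eqref{eq:unroll} gives
\begin{equation}\label{eq:incr}
R^g_v-R^g_{v-1}=(gP)_vB_v-g_vY_v,\quad R^g_{v-1}\ge g_vY_v .
\end{equation}
Let \(\theta\) be the first point \(v\) such that either \(R^\ell_v\ge\varepsilon\), or \(v\) is heavy and \(B_v=1\). If there is no such point, \(\theta=\infty\).

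The first of the next two lemmas says that at least a fraction \(1/\Gamma\) of the weight arriving at a path has not passed through that path before. The second turns this into a bound on \(\theta\).

\begin{lemma}\label{lem:flow}
Let \(\pi\) be a path of light points. There are weights \(0\le g\le\ell\) such that \(g=0\) on \(\pi\), \(g_v\le(gP)_v\) at every light point, and
\[
\sum_{v\in\pi}a_v\le\Gamma\sum_{v\in\pi}(gP)_v .
\]
\end{lemma}

\begin{lemma}\label{lem:spine}
Suppose that \(R^\ell_0<\varepsilon\). Let \(\pi\) be a path of light points that ends at \(u\) and is open with positive probability. Then
\[
\Prob(\theta\ge u\mid\pi\text{ open})\le3\prod_{v\in\pi}(1-\ell_v)^2 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We start with the lower bound. As long as all actions are \(0\), the opinions shrink by the factor \(\beta\) in each step. Therefore
\[
\begin{aligned}
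\Prob(\tau\le n\mid\matr{Y}[n])&=\prod_k\prod_{s\ge0}(1-\beta^sY_k[n])\\
&\le e^{-\matr{z}[0]^T\matr{Y}[n]/\alpha}.
\end{aligned}
\]
If \(B\sim\mathrm{Bernoulli}(y)\) and \(a\ge0\), then
\[
\E e^{-aB}=1-y(1-e^{-a})\le e^{-y\varphi(a)}.
\]
Apply this with the entries of \(\matr{Q}^T\matr{z}[r]\) in place of \(a\). By \eqref{eq:Y}, \eqref{eq:z} and the conditional independence of the actions,
\[
\E\big[e^{-\matr{z}[r]^T\matr{Y}[s+1]/\alpha}\mid\matr{Y}[s]\big]\le e^{-\matr{z}[r+1]^T\matr{Y}[s]/\alpha}.
\]
After \(n\) such steps we obtain \(\Prob(\tau\le n)\le e^{-F[n]}\).

We turn to the upper bound. For \(0\le r\le n\), let
\[
\tilde z_k[r]=\alpha\sum_{s\ge0}\beta^s\ell_{(k,n-r+s)}.
\]
Then \(\tilde{\matr{z}}[0]\le\one\), and \(a_{(j,n-r-1)}=[\matr{Q}^T\tilde{\matr{z}}[r]]_j\) for \(r<n\). So \eqref{eq:ell} gives
\[
\tilde{\matr{z}}[r+1]\le\beta\tilde{\matr{z}}[r]+\alpha\varphi(\matr{Q}^T\tilde{\matr{z}}[r]).
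\]
Since \(\varphi\) is increasing, \(\tilde{\matr{z}}[n]\le\matr{z}[n]\), and hence
\begin{equation}\label{eq:R0}
R^\ell_0=\sum_v\ell_v\sigma_v\le F[n].
\end{equation}
If \(R^\ell_0\ge\varepsilon\), the right side of \eqref{eq:main} exceeds \(1\). We may thus assume that \(R^\ell_0<\varepsilon\).

Put \(S_m=R^\ell_m\) for \(m<\theta\) and \(S_m=\varepsilon\) for \(m\ge\theta\). On the event \(\{\theta\ge v\}\), which depends only on earlier actions, \eqref{eq:incr} yields
\[
S_v-S_{v-1}\le
\begin{cases}
a_vB_v-\ell_vY_v,&v\text{ light},\\
\varepsilon(B_v-Y_v),&v\text{ heavy}.
\end{cases}
\]
For a heavy point with \(B_v=1\) we used \(R^\ell_{v-1}\ge\varepsilon Y_v\). Now take expectations, sum over \(v\le m\), and let \(m\to\infty\). Since \(\E S_m\ge\varepsilon\Prob(\theta\le m)\), we get from \eqref{eq:light} that
\begin{equation}\label{eq:drift}
\begin{gathered}
\varepsilon\,\Prob(\theta<\infty)\le R^\ell_0+D,\\
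D=\sum_{u\text{ light}}a_u\ell_u\,\Prob(B_u=1,\ \theta\ge u).
\end{gathered}
\end{equation}

It remains to bound \(D\). Suppose that \(u\) is light, \(B_u=1\) and \(\theta\ge u\). Then the open path ending at \(u\) consists of light points, because a heavy point on it would have stopped the process earlier. By \eqref{eq:open} and Lemma \ref{lem:spine}, \(D\le3\sum_vx_v\sigma_v\), where
\[
x_v=\sum_{\pi}a_{v_m}\ell_{v_m}\prod_{r=1}^mp_{v_rv_{r-1}}\prod_{r=0}^m(1-\ell_{v_r})^2 .
\]
The sum is over all paths \(\pi=(v_0,\dots,v_m)\) of light points with \(v_0=v\).

We claim that \(x\le\ell\). At heavy points \(x_v=0\). At a light point, we separate the case \(m=0\), sum over \(v_1\) otherwise, and use backward induction on time:
\[
\begin{aligned}
x_v&=(1-\ell_v)^2\big(a_v\ell_v+(xP)_v\big)\\
&\le(1-\ell_v)^2a_v(1+\ell_v)=\ell_v(1-\ell_v^2)\le\ell_v .
\end{aligned}
\]
This proves the claim, so \(D\le3R^\ell_0\).

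Finally, all points at times \(\ge n\) are heavy, so \(\tau>n\) implies \(\theta<\infty\). By \eqref{eq:R0} and \eqref{eq:drift}, \(\Prob(\tau>n)\le4F[n]/\varepsilon=24\,\Gamma F[n]\).
\end{proof}

\begin{corollary}\label{cor:time}
Suppose also that \(\matr{y}\ge\eta\one\) for some \(\eta>0\). For every integer \(r\ge0\),
\[
\Prob(\tau>n_0+rb)\le\frac{24\,\Gamma}{2^r},\quad
\Prob(\tau<n_0-rb)\le e^{-\eta2^r}.
\]
Consequently,
\begin{equation}\label{eq:time}
\E|\tau-n_0|\le\frac{2H}{\alpha}\Big(9+\log_2\frac{\Gamma}{\eta}\Big).
\end{equation}
\end{corollary}

\begin{proof}
We have \(\eta\bar F\le F\le\bar F\). Proposition \ref{prop:det} gives \(\bar F[n_0+rb]\le2^{-r}\), and \(\bar F[n_0-1-rb]\ge2^r\) whenever this time is nonnegative. The tail bounds now follow from \eqref{eq:main}. For \eqref{eq:time}, apply \(\E Z^+\le b\sum_{r\ge0}\Prob(Z>rb)\) to \(Z=\pm(\tau-n_0)\). Then use
\[
\sum_{r\ge0}\min\{1,A2^{-r}\}\le2+\log_2A,\qquad A\ge1,
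\]
with \(A=24\Gamma\) and with \(A=1/\eta\).
\end{proof}

Since \(\Prob(\tau>n)\ge\E B_i[n]\) for each \(i\), summing \eqref{eq:mean} over \(n\) gives \(\E\tau\ge\eta H/\alpha\). Thus \(\E\tau\) and \(n_0+H/\alpha\) agree up to a factor that depends only on \(\Gamma\) and \(\eta\). If every ordinary agent puts trust at least \(\delta>0\) in the stubborn agent, then \(\Gamma\le H\le1/\delta\), and more is true. For fixed \(\alpha,\delta,\eta\), the time \(n_0\) has order \(\log K\), while \(\E|\tau-n_0|\) stays bounded as \(K\to\infty\).

The following example shows that, for each fixed \(\alpha\), the dependence on \(\Gamma\) in \eqref{eq:main} and \eqref{eq:time} has the right order. Let \(m=K-1\ge2\) and \(\matr{Q}=(1-1/m)\matr{I}\), so that \(\Gamma=H=m\). The entries of \(\matr{z}[n]\) have a common value \(\zeta_n\le1\), and \(\zeta_{n+1}\le\zeta_n(1-\alpha\zeta_n/2)\). Hence \(1/\zeta_n\ge1+\alpha n/2\), so \(\zeta_{n_1}\le4/m\) at \(n_1=\lfloor m/(2\alpha)\rfloor\). If \(\matr{y}\) is a coordinate vector, then
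\[
\Prob(\tau>n_1)\ge(1-\alpha/m)^{n_1}\ge\frac12\ge\frac{\alpha}{8}\,\Gamma F[n_1].
\]
If \(\matr{y}=\one\), then \(\bar F[n_1]\le4/\alpha\), so \(n_0=O(m)\). The agents are independent, however, so \(\Prob(\tau\le n)\le(1-(1-\alpha/m)^n)^m\). This gives \(\E\tau\ge(1-o(1))(m/\alpha)\ln m\).

Now replace \(\matr{I}\) by \(\one\one^T/m\), keeping \(\matr{y}=\one\). This changes neither \(H\), nor \(\matr{z}[n]\), nor the mean opinions. But now \(\Gamma<2\), and so \(\E\tau\) has order \(m\). No formula based only on those three quantities can therefore avoid the factor \(\log\Gamma\).

Our last result concerns a given network as \(n\to\infty\). Its first part is an analogue of Kolmogorov's estimate for subcritical branching processes \cite{athreya}. Let \(\lambda\) be the spectral radius of \(\matr{Q}\), let \(d+1\) be the size of the largest Jordan block of the eigenvalue \(\lambda\), and put \(\mu=\beta+\alpha\lambda<1\). If \(\matr{Q}\) is irreducible, as in \cite{adl19}, then \(d=0\).

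\begin{proposition}\label{prop:exact}
Suppose also that every ordinary agent has a trust path, possibly of length zero, to an agent \(j\) with \(y_j>0\).\footnote{An agent without such a path has opinion \(0\) forever and can be merged with the stubborn agent.} Then
\[
\Prob(\tau>n)\sim Cn^d\mu^n .
\]
If moreover \(\lambda>0\), let \(p_*=\ln\mu/\ln\beta\in(0,1)\). Then
\[
\E\big[\|\matr{Y}[n]\|_1^p\big]\sim C_p\cdot
\begin{cases}
n^d\mu^n,&p>p_*,\\
n^{d+1}\mu^n,&p=p_*,\\
\beta^{pn},&0<p<p_* .
\end{cases}
\]
The constants \(C,C_p\in(0,\infty)\) depend on \(\matr{T}\), \(\alpha\) and \(\matr{y}\).
\end{proposition}

Thus the low moments decay as a typical sample path does, while the high moments are governed by rare late disagreement. For the proof, put \(\gamma_n=(n+1)^d\mu^n\).

\begin{lemma}\label{lem:limit}
The matrices \(\matr{M}^n/\gamma_n\) converge to a nonzero nonnegative matrix \(\matr{\Pi}\). If \(f\) is a bounded measurable function of an action sequence that vanishes at the zero sequence, then \(\E f(\matr{B}[n],\matr{B}[n+1],\dots)/\gamma_n\) has a finite limit.
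\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
We have \(\matr{M}\matr{\Pi}=\matr{\Pi}\matr{M}=\mu\matr{\Pi}\), and so \(\matr{Q}\matr{\Pi}=\lambda\matr{\Pi}\). By assumption, all entries of \(\matr{M}^K\matr{y}\) are positive. Hence
\[
\one^T\matr{\Pi}\matr{y}=\mu^{-K}\one^T\matr{\Pi}\matr{M}^K\matr{y}>0.
\]
By Lemma \ref{lem:limit}, \(\Prob(\tau>n)/\gamma_n\) converges. The limit is positive because \(\Prob(\tau>n)\ge\one^T\matr{M}^n\matr{y}/K\).

For the moments, let \(W[n]=\|\matr{Y}[n]\|_1\) and \(V[n]=\alpha\one^T\matr{Q}\matr{B}[n]\), so that \(W[n+1]=\beta W[n]+V[n]\). On \([0,K]^2\), define \(\psi(w,v)=(\beta w+v)^p-(\beta w)^p\). Then
\begin{equation}\label{eq:moment}
\E\big[W[n+1]^p\big]=\beta^p\E\big[W[n]^p\big]+\Delta_n,
\end{equation}
where \(\Delta_n=\E\psi(W[n],V[n])\).

We show that \(\Delta_n/\gamma_n\) converges. Fix \(m\) and replace \(W[n]\) by \(\sum_{r=1}^m\beta^{r-1}V[n-r]\), which differs from it by at most \(\beta^mK\). Since \(\psi(w,0)=0\), this changes \(\Delta_n\) by at most
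\[
\omega(\beta^mK)\,\Prob(\matr{B}[n]\ne\zero)=\omega(\beta^mK)\,O(\gamma_n),
\]
where \(\omega\) is the modulus of continuity of \(\psi\). After the replacement, Lemma \ref{lem:limit} applies at time \(n-m\). Letting \(m\to\infty\) shows that \(\Delta_n/\gamma_n\) has a finite limit.

This limit is positive. Indeed, \(V[n]\) takes values in a fixed finite set, so \(\psi(W[n],V[n])\ge cV[n]\) for some \(c>0\), and \(\E V[n]/\gamma_n\to\alpha\lambda\one^T\matr{\Pi}\matr{y}>0\). Solving \eqref{eq:moment} gives
\[
\E\big[W[n]^p\big]=\beta^{pn}\Big(\|\matr{y}\|_1^p+\sum_{r<n}\beta^{-p(r+1)}\Delta_r\Big).
\]
The terms of the sum are asymptotic to a positive multiple of \(r^d(\mu/\beta^p)^r\). The three cases are \(\beta^p<\mu\), \(\beta^p=\mu\) and \(\beta^p>\mu\).
\end{proof}

\appendix[Proofs of Lemmas]

\begin{proof}[Proof of Lemma \ref{lem:linear}]
(i) Every ordinary agent has a trust path of length less than \(K\) to agent \(1\). So all row sums of \(\matr{Q}^K\) are less than \(1\), and hence so is the spectral radius of \(\matr{Q}\). Since \(\matr{M}\one\le\one\), the vectors \(\matr{M}^n\one\) are nonincreasing. Thus
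\[
(b+1)\matr{M}^b\one\le\sum_{n\ge0}\matr{M}^n\one=\frac{(\matr{I}-\matr{Q})^{-1}\one}{\alpha}\le\frac H\alpha\one,
\]
and \(b+1>2H/\alpha\).

(ii) Let \(\tilde{\matr{T}}\) be the symmetric matrix. The entries of \(\tilde{\matr{T}}^t\) are within \(\kappa^t\) of \(1/K\). The expected time to reach agent \(1\) from \(i\) equals \(K\sum_{t\ge0}([\tilde{\matr{T}}^t]_{11}-[\tilde{\matr{T}}^t]_{i1})\) \cite[Chapter 2]{aldous}, so \(H\le2K/(1-\kappa)\). Let \(q_t\le1/K+\kappa^t\) be the largest entry of \(\matr{Q}^t\), and let \(L=\lfloor2H\rfloor\). As in (i), \(\matr{Q}^L\one\le\one/2\), so \(q_{t+L}\le q_t/2\). Therefore
\[
\Gamma\le2\sum_{t<L}q_t\le\frac{4H}{K}+\frac2{1-\kappa}\le\frac{10}{1-\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Define \(g\) backwards in time. Let \(g_v=\varepsilon\) at heavy points, \(g_v=0\) on \(\pi\), and \(g_v=(gP)_v/(1+a_v)\) at the other light points. Since \(\ell_v=(\ell P)_v/(1+a_v)\) at light points, induction gives \(0\le g\le\ell\). Only the last assertion remains.

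Let \(h=\ell-g\). Let \(e_v=(gP)_v\) on \(\pi\) and \(e_v=0\) elsewhere. At heavy points \(h_v=0\). At light points outside \(\pi\) we have \(h_v=(hP)_v/(1+a_v)\). On \(\pi\),
\[
h_v=\ell_v\le a_v=(hP)_v+e_v.
\]
Thus \(h\le hP+e\) everywhere. Also \(hP^n=0\), because \(h\) vanishes at times \(\ge n\). Iterating gives \(hP+e\le\sum_{t\ge0}eP^t\), and so
\begin{equation}\label{eq:green}
\sum_{v\in\pi}a_v\le\sum_{u\in\pi}e_u\sum_{t\ge0}\sum_{v\in\pi}[P^t]_{uv}.
\end{equation}
For \(u=(i,s)\) and \(v=(j,s')\) we have
\[
[P^t]_{uv}=[\matr{Q}^t]_{ij}\,\nu_t(s-s'),
\]
where \(\nu_t\) is the \(t\)-fold convolution of the probability distribution \(\alpha\beta^{r-1}\), \(r\ge1\). A path contains at most one point at each time. Hence \(\sum_{v\in\pi}[P^t]_{uv}\le\max_j[\matr{Q}^t]_{ij}\), and the right side of \eqref{eq:green} is at most \(\Gamma\sum_{u\in\pi}e_u\).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spine}]
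All probabilities in this proof are conditional on \(\pi\) being open. Take \(g\) from Lemma \ref{lem:flow}, write \(e_v=(gP)_v\) for \(v\in\pi\), and let
\[
U_m=(3\varepsilon-R^g_m)\,1_{\{\theta>m\}}.
\]
On \(\{\theta>m\}\) we have \(R^g_m\le R^\ell_m<\varepsilon\), so \(2\varepsilon\le U_m\le3\varepsilon\). On \(\{\theta<v\}\), both \(U_{v-1}\) and \(U_v\) vanish. We consider the step at \(v\) on \(\{\theta\ge v\}\), given the earlier actions.

If \(v\) is heavy, then \(B_v=1\) stops the process. By \eqref{eq:incr},
\[
U_v\le(1-B_v)(U_{v-1}+g_vY_v).
\]
The conditional mean is at most \(U_{v-1}+Y_v(g_v-U_{v-1})\le U_{v-1}\), because \(g_v\le\varepsilon\).

If \(v\) is light, then \(R^g_v\le R^g_{v-1}+a_v<3\varepsilon\), so
\[
U_v\le3\varepsilon-R^g_v=U_{v-1}-(gP)_vB_v+g_vY_v .
\]
For \(v\notin\pi\), the conditional mean is at most \(U_{v-1}\), because \(g_v\le(gP)_v\). For \(v\in\pi\) we have \(B_v=1\) and \(g_v=0\), so
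\[
U_v\le U_{v-1}-e_v\le U_{v-1}\exp(-e_v/(3\varepsilon)).
\]

We combine these steps for \(v<u\). Using \(e_u\le a_u<2\varepsilon\), \(1/(3\varepsilon)=2\Gamma\) and Lemma \ref{lem:flow}, we get
\[
\begin{aligned}
\Prob(\theta\ge u)\le\frac{\E U_{u-1}}{2\varepsilon}
&\le\frac32\exp\Big(\frac23-2\Gamma\sum_{v\in\pi}e_v\Big)\\
&\le3\exp\Big(-2\sum_{v\in\pi}a_v\Big).
\end{aligned}
\]
The lemma follows, since \(\exp(-a_v)\le1/(1+a_v)=1-\ell_v\).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
The eigenvalues of \(\matr{M}\) are \(\beta+\alpha\xi\), where \(\xi\) is an eigenvalue of \(\matr{Q}\). Since \(\beta>0\), the only one of modulus at least \(\mu\) is \(\mu\) itself. The first assertion follows from the Jordan form.

For the second, assume that \(|f|\le1\), and let \(f_n(\matr{y})\) be the expectation of \(f(\matr{B}[n],\matr{B}[n+1],\dots)\) from the initial vector \(\matr{y}\). In the construction of Section \ref{sec:copy}, \(\matr{y}\) affects only the actions of the roots. The \emph{family} of a root consists of the root and all points that copy it, directly or indirectly. For a root \(v\), let \(f^v\) be the value of \(f\) at the indicator of its family, read from time \(n\) on.

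Let \(\Sigma\) be the sum of \(f^v\) over the roots with action \(1\). The expected number of roots is finite, and given the families, a root at agent \(i\) takes action \(1\) with probability \(y_i\). Hence \(\E\Sigma=\matr{w}[n]^T\matr{y}\) for a vector \(\matr{w}[n]\) that does not depend on \(\matr{y}\).

Let \(N\) count the roots with action \(1\) whose families contain a point at a time \(\ge n\). If \(N\le1\), then \(f=\Sigma\). In general, \(|f-\Sigma|\le2N(N-1)\). Now \(N(N-1)\) is at most the number of ordered pairs of disjoint open paths ending at times \(\ge n\). Disjoint paths are open independently, so
\[
\E[N(N-1)]\le\Big(\sum_{s\ge n}\one^T\matr{M}^s\matr{y}\Big)^2=O(\gamma_n^2).
\]
Thus \(f_n(\matr{y})=\matr{w}[n]^T\matr{y}+O(\gamma_n^2)\), uniformly over \(\matr{y}\in[0,1]^{K-1}\). By the Markov property,
\[
f_{n+1}(\matr{y})=\E f_n(\matr{Y}[1])=\matr{w}[n]^T\matr{M}\matr{y}+O(\gamma_n^2).
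\]
Taking coordinate vectors for \(\matr{y}\) gives \(\matr{w}[n+1]^T=\matr{w}[n]^T\matr{M}+\matr{c}[n]^T\) with \(\|\matr{c}[n]\|=O(\gamma_n^2)\). Consequently,
\[
\frac{\matr{w}[n]^T}{\gamma_n}=\matr{w}[0]^T\frac{\matr{M}^n}{\gamma_n}+\sum_{r<n}\matr{c}[r]^T\frac{\matr{M}^{n-1-r}}{\gamma_n}.
\]
The \(r\)th term converges as \(n\to\infty\). It is \(O(\gamma_r^2\mu^{-r})\) uniformly in \(n\), and this bound is summable in \(r\). By dominated convergence, \(\matr{w}[n]/\gamma_n\) converges, and so does \(f_n(\matr{y})/\gamma_n\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{degroot}
M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, no.~345, pp. 118--121, 1974.

\bibitem{proskurnikov}
A.~V. Proskurnikov and R.~Tempo, ``A tutorial on modeling and analysis of dynamic social networks: Part {I},'' \emph{Annu. Rev. Control}, vol.~43, pp. 65--79, 2017.

\bibitem{mobilia}
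M.~Mobilia, ``Does a single zealot affect an infinite group of voters?'' \emph{Phys. Rev. Lett.}, vol.~91, no.~2, 028701, 2003.

\bibitem{yildiz}
E.~Yildiz, A.~Ozdaglar, D.~Acemoglu, A.~Saberi, and A.~Scaglione, ``Binary opinion dynamics with stubborn agents,'' \emph{ACM Trans. Econ. Comput.}, vol.~1, no.~4, 2013.

\bibitem{ghaderi}
J.~Ghaderi and R.~Srikant, ``Opinion dynamics in social networks with stubborn agents: Equilibrium and convergence rate,'' \emph{Automatica}, vol.~50, no.~12, pp. 3209--3215, 2014.

\bibitem{scaglione}
A.~Leshem and A.~Scaglione, ``The impact of random actions on opinion dynamics,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~4, no.~3, pp. 576--584, 2018.

\bibitem{adl19}
O.~Abrahamsson, D.~Danev, and E.~G. Larsson, ``Opinion dynamics with random actions and a stubborn agent,'' in \emph{Proc. 53rd Asilomar Conf. Signals, Systems, and Computers}, 2019, pp. 1486--1490, arXiv:1912.04183.

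\bibitem{adl24}
O.~Abrahamsson, D.~Danev, and E.~G. Larsson, ``Strong convergence of a random actions model in opinion dynamics,'' arXiv:2401.16574, 2024.

\bibitem{aletti}
G.~Aletti, I.~Crimaldi, and A.~Ghiglietti, ``Networks of reinforced stochastic processes: A complete description of the first-order asymptotics,'' arXiv:2206.07514, 2022.

\bibitem{holley}
R.~A. Holley and T.~M. Liggett, ``Ergodic theorems for weakly interacting infinite systems and the voter model,'' \emph{Ann. Probab.}, vol.~3, no.~4, pp. 643--663, 1975.

\bibitem{kaj}
I.~Kaj, S.~M. Krone, and M.~Lascoux, ``Coalescent theory for seed bank models,'' \emph{J. Appl. Probab.}, vol.~38, no.~2, pp. 285--300, 2001.

\bibitem{lyons}
R.~Lyons, ``Random walks, capacity and percolation on trees,'' \emph{Ann. Probab.}, vol.~20, no.~4, pp. 2043--2088, 1992.

\bibitem{lpp}
R.~Lyons, R.~Pemantle, and Y.~Peres, ``Conceptual proofs of \(L\log L\) criteria for mean behavior of branching processes,'' \emph{Ann. Probab.}, vol.~23, no.~3, pp. 1125--1138, 1995.

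\bibitem{bramson}
M.~Bramson and D.~Griffeath, ``Asymptotics for interacting particle systems on \(\mathbb{Z}^d\),'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~53, pp. 183--196, 1980.

\bibitem{hermon}
J.~Hermon, S.~Li, D.~Yao, and L.~Zhang, ``Mean field behavior during the Big Bang regime for coalescing random walks,'' \emph{Ann. Probab.}, vol.~50, no.~5, 2022.

\bibitem{athreya}
K.~B. Athreya and P.~E. Ney, \emph{Branching Processes}. Berlin, Germany: Springer, 1972.

\bibitem{aldous}
D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, online monograph, 2002.

\end{thebibliography}
\end{document}
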